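# On Optimality of Proximity Bounds for Ritz Values Generated by Trial Subspaces with Prescribed Principal Angles

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a trial subspace is replaced by another of the same dimension, the Ritz values of a symmetric matrix change. In every unitarily invariant norm, the change is known to be at most the spread of the spectrum times the norm of the sines of the principal angles. We compare this bound with the true worst case for the given angles.

The main result is that the worst case is always at least $4/5$ of the bound, and that $4/5$ cannot be increased if all norms and dimensions are allowed. We also find the optimal factor as a function of the largest angle, and the optimal factor for each Schatten $p$-norm with $1\le p\le2$. For the Frobenius norm it is $\sqrt{2/3}$.

For $1<p<\infty$ and angles at most $\frac12\arctan\sqrt{p-1}$, we determine the worst case exactly, and we show that this threshold is sharp. Finally, the known bound is attained for all angles precisely when the norm is a maximum of multiples of Ky Fan norms.

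*Key words:* Symmetric eigenvalue problem, Ritz values, angles between subspaces, majorization, unitarily invariant norm, lower bound

*MSC:* 65F15, 15A42, 15A60

## 1 Introduction

Let $A\in\mathbf R^{n\times n}$ be symmetric, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Let $\mathcal X$ and $\mathcal Y$ be $m$-dimensional subspaces of $\mathbf R^n$, on which $A$ has the Ritz values $\alpha_1\le\dots\le\alpha_m$ and $\beta_1\le\dots\le\beta_m$. We list the principal angles between the subspaces in decreasing order, $\Theta=(\theta_1,\dots,\theta_m)$ with $\pi/2\ge\theta_1\ge\dots\ge\theta_m\ge0$.

Functions act on vectors componentwise, and $x^\downarrow$ is the decreasing rearrangement of $x$. The Ky Fan norm $N_k(x)$ is the sum of the $k$ largest entries of $|x|$. For nonnegative vectors, $x\prec_w y$ means that $N_k(x)\le N_k(y)$ for all $k$. Unitarily invariant norms are identified with their symmetric gauge functions $g$.

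Knyazev and Argentati [4] proved the estimate

$$g(\alpha-\beta)\le(\lambda_{\max}-\lambda_{\min})\,g(\sin\Theta)\tag{1}$$

for the spectral norm, and with an extra factor $\sqrt2$ for arbitrary $g$. They conjectured that this factor is unnecessary and, after tests with Ky Fan norms, suggested that (1) would be sharp. They proved (1) for all $g$ in [5].

The extremal example in [4] has only one nonzero angle. Even there, as noted in [4], the ordering of the Ritz values needs care. With several different angles, the ordering turns out to be a real obstruction to equality. To measure it, we fix the subspaces and set

$$M_g(\Theta)=\max_{0\le A\le I}g(\alpha-\beta).$$

By shifting and scaling, this is the smallest number that can replace $g(\sin\Theta)$ in (1) for all symmetric $A$. It depends on the subspaces only through $\Theta$, since only the compression of $A$ to $\mathcal X+\mathcal Y$ matters. For the $p$-norm we write $M_p$.

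Our main result is

$$\tfrac45\,g(\sin\Theta)\le M_g(\Theta)\le g(\sin\Theta),\tag{2}$$

where $4/5$ is the best constant valid for all $m$, $\Theta$ and $g$. Thus no estimate in terms of the spread and the angles can improve (1) by more than twenty percent, and improvements arbitrarily close to twenty percent do occur.

For the Frobenius norm, the best constant in place of $4/5$ is $\sqrt{2/3}$. If $\theta_1\le\pi/8$, we obtain the exact value

$$M_2(\Theta)^2=\frac12\sum_{j=1}^m\sin^2\theta_j+\frac12\Big|\sum_{j=1}^m e^{2\mathrm i\theta_j}\sin^2\theta_j\Big|,\tag{3}$$

which improves (1) unless all nonzero angles are equal.

Let us compare this with earlier work. If one subspace is invariant, (1) holds with $\sin^2\Theta$ in place of $\sin\Theta$ [6]. That bound is attained for all angles and all norms by an example in [1, Section 5], so the effect studied here does not arise. For arbitrary subspaces, a version of (1) with a vector of spreads was conjectured in [6], and was proved in [7] with $\Theta$ in place of $\sin\Theta$. Such refinements use more of the spectrum, and they give nothing beyond (1) when the extreme eigenvalues have multiplicity at least $m$. The sharpness examples in [7] have equal angles tending to zero. We know of no earlier determination of the constants in (2) or of formula (3).

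Section 2 develops the bounds and examples used throughout. Section 3 proves (2), with a constant depending on the gap. Section 4 treats Schatten norms, and Section 5 describes the cases of equality in (1).

## 2 Bounds on Changes in Individual Ritz Values

From now on $0\le A\le I$. We write

$$\alpha_j=\sin^2a_j,\qquad\beta_j=\sin^2b_j,\qquad \ell_j=|a_j-b_j|,\qquad d_j=|\alpha_j-\beta_j|,$$

with $a_j,b_j\in[0,\pi/2]$. Estimate (1) then states that $d\prec_w\sin\Theta$.

We fix orthonormal bases $x_j$ of $\mathcal X$ and $y_j$ of $\mathcal Y$ with $(x_i,y_j)=\delta_{ij}\cos\theta_j$. The spaces $\mathcal P_j=\operatorname{span}\{x_j,y_j\}$ are mutually orthogonal. We also use the fact that $x\prec_wy$ implies $\sum h(x_j)\le\sum h(y_j)$ for nondecreasing convex $h$; see [2, Chapter II].

The first lemma is essentially known. It is the triangle inequality for principal angles [8, 9], combined with the extension of $A$ to a projector used in [5]. For completeness we prove it by differentiating along the direct rotation, a technique also used in [7].

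**Lemma 1** *We have $\ell\prec_w\Theta$.*

PROOF. By continuity we may assume $0<A<I$. Write $y_j=x_j\cos\theta_j+z_j\sin\theta_j$, where $z_j\in\mathcal P_j$ is a unit vector orthogonal to $x_j$, or $z_j=0$ if $\theta_j=0$. Let $Q(t)$, $0\le t\le1$, have the columns $x_j\cos(t\theta_j)+z_j\sin(t\theta_j)$. Then $Q^TQ=I$, $Q^TQ'=0$, and the singular values of $Q'$ are the $\theta_j$.

By Rellich's theorem [3, Chapter II], $Q^TAQ=VDV^T$ with an orthogonal $V$ and $D=\operatorname{diag}(\mu_j)$, both analytic in $t$. Since $A^2\le A$, the residual $R=AQV-QVD$ satisfies

$$R^TR=V^TQ^TA^2QV-D^2\le D-D^2.$$

Hence $W=R(D-D^2)^{-1/2}$ is a contraction. Also $\mu_j'=2(R^TQ'V)_{jj}$, so

$$\frac{d}{dt}\arcsin\sqrt{\mu_j}=(W^TQ'V)_{jj}.$$

The absolute values of the diagonal entries of a matrix are weakly majorized by its singular values. So the $N_k$ norm of this vector of derivatives is at most $N_k(\Theta)$. We integrate over $[0,1]$ and note that sorting two vectors in the same order does not increase the $N_k$ norm of their difference. □

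For $\phi,t\in[0,\pi/2]$ define

$$f_\phi(t)=\tfrac12\big(\sin\phi+\sin\min\{2t-\phi,\ \pi/2\}\big),\qquad t_\phi=\frac\pi4+\frac\phi2 .$$

The function $f_\phi$ is nondecreasing, and

$$f_\phi(t)=\sin t\,\cos(t-\phi)\quad(t\le t_\phi),\qquad f_\phi(t)=\frac{1+\sin\phi}2\quad(t\ge t_\phi).$$

The next lemma expresses the cost of ordering: a single parameter $\phi$ controls all the changes.

**Lemma 2** *For every $A$ with $0\le A\le I$ there is $\phi\in[0,\theta_1]$ such that*

$$d_j\le\sin\ell_j\,\cos(\ell_j-\phi)=f_\phi(\ell_j),\qquad j=1,\dots,m.\tag{4}$$

PROOF. Put $r_j=|a_j+b_j-\pi/2|$. Then $r_j\le\pi/2-\ell_j$ and

$$d_j=\sin\ell_j\,\cos r_j.\tag{5}$$

Both $a$ and $b$ are nondecreasing, so for $i<j$

$$|\ell_i-\ell_j|\le(a_j-a_i)+(b_j-b_i)\le r_i+r_j .$$

Let $\phi=\max\{0,\max_i(\ell_i-r_i)\}$. The last inequality gives $|\ell_j-\phi|\le r_j$ for all $j$, and Lemma 1 gives $\phi\le\theta_1$. Now (5) yields the inequality in (4). The equality holds because $\ell_j-\phi\le\pi/2-\ell_j$, that is, $\ell_j\le t_\phi$. □

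We now turn to examples.

**Lemma 3** *Let $\xi_j,\eta_j\in[0,\pi/2]$ satisfy $|\xi_j-\eta_j|\le\theta_j$ for all $j$. There is a matrix $0\le A\le I$ whose Ritz values, before ordering, are $\sin^2\xi_j$ on $\mathcal X$ and $\sin^2\eta_j$ on $\mathcal Y$.*

PROOF. We make every $\mathcal P_j$ invariant and set $A=0$ on $(\mathcal X+\mathcal Y)^\perp$. If $\theta_j=0$, let $A=\sin^2\xi_j$ on the line $\mathcal P_j$.

Otherwise put $\rho=\cos\theta_j/\cos(\xi_j-\eta_j)\in[0,1]$, with $\rho=0$ if $\theta_j=\pi/2$. Omitting the index, we split the Gram matrix of $x_j,y_j$ as

$$\begin{pmatrix}1&\cos\theta\\ \cos\theta&1\end{pmatrix}=\begin{pmatrix}\sin^2\xi&\rho\sin\xi\sin\eta\\ \rho\sin\xi\sin\eta&\sin^2\eta\end{pmatrix}+\begin{pmatrix}\cos^2\xi&\rho\cos\xi\cos\eta\\ \rho\cos\xi\cos\eta&\cos^2\eta\end{pmatrix}.$$

Both terms are positive semidefinite. We take the first as the matrix of the bilinear form of $A$ in the basis $x_j,y_j$. □

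**Corollary 4** *For every $\phi\in[0,\pi/2]$ there is a matrix $0\le A\le I$ with $d^\downarrow=f_\phi(\Theta)$.*

PROOF. Take $\eta_j=\pi/4-\phi/2$ and $\xi_j=\min\{\eta_j+\theta_j,\pi/2\}$. Then $\sin^2\xi_j-\sin^2\eta_j=f_\phi(\theta_j)$. All $\beta_j$ coincide, so ordering only permutes these differences. □

For $\phi=\pi/2$ this gives $d^\downarrow=\sin^2\Theta$, as in the example of [1].

## 3 Optimal Constants for Unitarily Invariant Norms

Define

$$c(\theta)=\begin{cases}\cos(\theta/2),&0\le\theta\le\pi/3,\\[2pt] \dfrac{4\sin\theta}{1+4\sin^2\theta},&\pi/3\le\theta\le\pi/2.\end{cases}$$

This function decreases from $c(0)=1$ to $c(\pi/2)=4/5$. The following two theorems form our main result.

**Theorem 5** *For any two $m$-dimensional subspaces there is a matrix $0\le A\le I$ such that*

$$d_j^\downarrow\ge c(\theta_1)\sin\theta_j,\qquad j=1,\dots,m.$$

*Consequently, $M_g(\Theta)\ge c(\theta_1)\,g(\sin\Theta)\ge\frac45\,g(\sin\Theta)$ for every $g$.*

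PROOF. We may assume $\theta=\theta_1>0$. Define $\phi_0\in(0,\pi/2)$ by $\cos\phi_0=c(\theta)$. By Corollary 4, it suffices to show that

$$f_{\phi_0}(t)\ge c(\theta)\sin t\quad\text{for }0\le t\le\theta,\qquad\text{with equality at }t=\theta.\tag{6}$$

If $\theta\le\pi/3$, then $\phi_0=\theta/2$ and $\theta\le t_{\phi_0}$. So (6) follows from $|t-\phi_0|\le\phi_0$.

If $\theta>\pi/3$, put $s=\sin\theta$. Then $\sin\phi_0=(4s^2-1)/(4s^2+1)\in[1/2,3/5]$, and

$$\sin^2t_{\phi_0}=\frac{1+\sin\phi_0}2=\frac{4s^2}{4s^2+1}=c(\theta)\,s\le s^2.$$

Hence $t_{\phi_0}\le\theta$, and $f_{\phi_0}(t)=c(\theta)s$ on $[t_{\phi_0},\theta]$. For $t\le t_{\phi_0}$, the inequality $\phi_0\ge\pi/6$ gives $t\le2\phi_0$, so again $|t-\phi_0|\le\phi_0$. □

The constant is sharp for every value of the gap.

**Theorem 6** *For every $\theta\in(0,\pi/2]$,*

$$\inf\frac{M_g(\Theta)}{g(\sin\Theta)}=c(\theta),$$

*where the infimum is over all $m$, all $\Theta$ with $\theta_1=\theta$, and all symmetric gauge functions $g$ on $\mathbf R^m$.*

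PROOF. Let $\phi_0$ be as in the previous proof; in both cases $0<\phi_0<\theta$. The function $F(\phi)=f_\phi(\theta)$ is concave and continuously differentiable on $[0,\theta]$, and

$$F'(\phi_0)=\tfrac12\big(\cos\phi_0-\cos\min\{2\theta-\phi_0,\pi/2\}\big)>0 .$$

Put $q=F'(\phi_0)/\sin\phi_0>0$. The concave function $F(\phi)+q\cos\phi$ is stationary at $\phi_0$. By the equality in (6),

$$f_\phi(\theta)+q\cos\phi\le c(\theta)(\sin\theta+q),\qquad0\le\phi\le\theta.\tag{7}$$

For large $L$, let $\varepsilon=L^{-1/2}$ and take

$$\Theta=(\theta,\underbrace{\varepsilon,\dots,\varepsilon}_{L}),\qquad g(x)=\|x\|_\infty+q\varepsilon\|x\|_1 .$$

Then $g(\sin\Theta)\to\sin\theta+q$ as $L\to\infty$.

Let $0\le A\le I$ be arbitrary, and let $\phi$ be given by Lemma 2. Lemma 1 gives

$$\ell_j\le\theta,\qquad\sum\ell_j\le\theta+L\varepsilon,\qquad\sum\ell_j^2\le\theta^2+1.$$

By (4), we have both $d_j\le f_\phi(\theta)$ and $d_j\le\ell_j\cos\phi+\ell_j^2$. Therefore

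$$g(d)\le f_\phi(\theta)+q\cos\phi+q\varepsilon(\theta+\theta^2+1).$$

By (7), $M_g(\Theta)\le c(\theta)(\sin\theta+q)+O(\varepsilon)$. Theorem 5 gives the opposite inequality for the infimum. □

## 4 The Frobenius Norm and Other Schatten Norms

The norm used in Theorem 6 varies with the dimension. For the standard norms, put

$$c_p=\frac1{\cosh u_p},\qquad\text{where }u_p\ge0\text{ solves }\cosh(pu_p)=2^{p-1}.$$

In particular, $c_1=1$ and $c_2=\sqrt{2/3}$.

**Theorem 7** *For $1\le p<\infty$ and all $\Theta$,*

$$M_p(\Theta)\ge c_p\|\sin\Theta\|_p .$$

*For $1\le p\le2$, no larger constant is valid for all $m$ and $\Theta$.*

PROOF. Let

$$G(\phi)=\Big(\frac{1+\sin\phi}2\Big)^p+\Big(\frac{1-\sin\phi}2\Big)^p ,$$

which is nondecreasing on $[0,\pi/2]$. The substitution $\sin\phi=\tanh u$ gives

$$\cos\phi=\frac1{\cosh u},\qquad G(\phi)=\frac{2^{1-p}\cosh(pu)}{\cosh^pu}.$$

So the value $\phi_0$ corresponding to $u_p$ satisfies $\cos\phi_0=c_p$ and $G(\phi_0)=c_p^p$.

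*The lower bound.* Apply Lemma 3 with

$$\eta_j=\frac\pi4-\frac12\max\{\theta_j,\phi_0\},\qquad\xi_j=\eta_j+\theta_j.$$

Put $\kappa=\sin\phi_0$ and $\gamma=(1-\kappa)/2$. Then $\sin^2\eta_j\le\gamma\le\sin^2\xi_j$ for all $j$. Since $(x+y)^p\ge x^p+y^p$ for $x,y\ge0$, we have, however the Ritz values are paired,

$$\|d\|_p^p\ge\sum_j\big[(\sin^2\xi_j-\gamma)^p+(\gamma-\sin^2\eta_j)^p\big].$$

Let $s=\sin\theta_j$. If $\theta_j\le\phi_0$, the $j$th term is $s^p\cos^p(\theta_j-\phi_0)\ge c_p^ps^p$. Otherwise it is

$$\Big(\frac{s+\kappa}2\Big)^p+\Big(\frac{s-\kappa}2\Big)^p=s^p\,G\big(\arcsin(\kappa/s)\big)\ge s^pG(\phi_0)=c_p^ps^p .$$

*Optimality.* The case $p=1$ follows from (1), so let $1<p\le2$. Put $q=2^{1-p}\sinh((p-1)u_p)/\sinh u_p>0$. We have

$$\frac d{du}\big(G(\phi)+q\cos^p\phi\big)=\frac{p\sinh u}{\cosh^{p+1}u}\Big(2^{1-p}\frac{\sinh((p-1)u)}{\sinh u}-q\Big).$$

The quotient in parentheses is nonincreasing in $u$, because $p-1\le1$ and $x\coth x$ is increasing. The maximum is thus attained at $u_p$, and

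$$G(\phi)+q\cos^p\phi\le(1+q)\,c_p^p,\qquad0\le\phi\le\pi/2.\tag{8}$$

Take $\Theta=(\pi/2,\varepsilon,\dots,\varepsilon)$ with $L$ copies of $\varepsilon=(q/L)^{1/p}$, and let $L\to\infty$. Then $\|\sin\Theta\|_p^p\to1+q$.

Let $0\le A\le I$ be arbitrary, and let $\phi$ be given by Lemma 2. Put $k=\lceil\varepsilon^{-1/2}\rceil$, which is at most $L$ for large $L$. Let $J$ consist of the indices of the $k$ largest $\ell_j$.

By (4) and (1), $d_j\le(1+\sin\phi)/2$ and $\sum_{j\in J}d_j\le1+k\varepsilon$. Hence

$$(d_j)_{j\in J}\prec_w\Big(\frac{1+\sin\phi}2,\ \frac{1-\sin\phi}2+k\varepsilon,\ 0,\dots,0\Big),$$

and the $p$-norm of this part of $d$ is at most $G(\phi)^{1/p}+k\varepsilon$.

For $j\notin J$, Lemma 1 gives $\ell_j\le\delta:=\pi/(2k)+\varepsilon$, so $d_j\le(\cos\phi+\delta)\ell_j$ by (4). Lemma 1 also gives $\sum_j(\ell_j-\varepsilon)_+\le\pi/2$. Using $\ell_j\le\varepsilon+(\ell_j-\varepsilon)_+$, we obtain

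$$\Big(\sum_{j\notin J}d_j^p\Big)^{1/p}\le(\cos\phi+\delta)\Big(q^{1/p}+\big(\tfrac\pi2\delta^{p-1}\big)^{1/p}\Big).$$

Both $k\varepsilon$ and $\delta$ tend to zero. Therefore $\|d\|_p^p\le G(\phi)+q\cos^p\phi+o(1)$, uniformly in $A$, and (8) completes the proof. □

**Remark 8** *Let $P_{\mathcal X}$ and $P_{\mathcal Y}$ be the orthogonal projectors on the subspaces. It is shown in [4] that $\|\alpha-\beta\|_2\le C(\lambda_{\max}-\lambda_{\min})\|P_{\mathcal X}-P_{\mathcal Y}\|_F$ with $C=1$. Since $\|P_{\mathcal X}-P_{\mathcal Y}\|_F=\sqrt2\,\|\sin\Theta\|_2$, the best $C$ for a given pair $\mathcal X\ne\mathcal Y$ always lies in $[1/\sqrt3,\,1/\sqrt2]$. No smaller closed interval works for all pairs and dimensions.*

For moderate angles, the examples of Corollary 4 are exactly the worst ones.

**Theorem 9** *Let $1<p<\infty$ and $\tau_p=\frac12\arctan\sqrt{p-1}$. If $\theta_1\le\tau_p$, then*

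$$M_p(\Theta)^p=\max_{0\le\phi\le\pi/2}\ \sum_{j=1}^m\sin^p\theta_j\,\cos^p(\theta_j-\phi).\tag{9}$$

*In particular, (3) holds for $\theta_1\le\pi/8$.*

PROOF. Since $\tau_p<\pi/4\le t_\phi$, Corollary 4 shows that $M_p(\Theta)^p$ is at least the right-hand side.

For the converse, we show that $f_\phi^p$ is convex on $[0,\tau_p]$. For $t>0$ put $v=2t-\phi$. Then

$$(f_\phi^p)''=p\,f_\phi^{p-2}\big[(p-1)\cos^2v-\sin v\,(\sin v+\sin\phi)\big].\tag{10}$$

If $v\le0$, the bracket is nonnegative, because $\sin v+\sin\phi=2f_\phi(t)>0$. If $v>0$, then $v\le2t<\pi/2$ and

$$\frac{\sin v+\sin\phi}{\cos v}\le\tan v+\frac{\sin\phi}{\cos v\cos2t}=\tan2t .$$

The bracket is then at least $(p-1-\tan^22t)\cos^2v\ge0$.

So $f_\phi^p$ is convex and nondecreasing. By Lemmas 2 and 1, for every $A$ there is $\phi$ with

$$\sum d_j^p\le\sum f_\phi(\ell_j)^p\le\sum f_\phi(\theta_j)^p .$$

This proves (9). For $p=2$, substitute $2\cos^2(\theta_j-\phi)=1+\cos(2\theta_j-2\phi)$. The maximum occurs when $2\phi$ is the argument of the complex sum in (3). □

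The restriction on the angles cannot be relaxed.

**Theorem 10** *For $1<p<\infty$ and any $\tau>\tau_p$, there are $m$ and $\Theta$ with $\theta_1<\tau$ for which the left-hand side of (9) exceeds the right-hand side.*

PROOF. Choose $t$ and $\delta>0$ with $\tau_p<t-\delta<t+\delta<\min\{\tau,\pi/4\}$. By (10), $h=f_0^p$ is strictly concave on $(\tau_p,\pi/4)$, so

$$2h(t)>h(t+\delta)+h(t-\delta).\tag{11}$$

Let $U$ be the plane rotation through the angle $\psi$ given by $\sin\psi=\sin\delta/\sin t$. Put $D_1=\operatorname{diag}(\pi/4,\pi/4+t)$ and $D_2=\operatorname{diag}(\pi/4-t,\pi/4)$. In $\mathbf R^4$ take

$$A=\begin{pmatrix}0&0\\0&I_2\end{pmatrix},\qquad Q_{\mathcal X}=\begin{pmatrix}\cos D_1\\ \sin D_1\end{pmatrix},\qquad Q_{\mathcal Y}=\begin{pmatrix}U\cos D_2\\ U\sin D_2\end{pmatrix}.$$

The Ritz values on the two column spaces are $\{\frac12,\frac12+f_0(t)\}$ and $\{\frac12-f_0(t),\frac12\}$. The matrix

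$$Q_{\mathcal X}^TQ_{\mathcal Y}=\begin{pmatrix}\cos\psi\cos t&-\sin\psi\\ \sin\psi\cos2t&\cos\psi\cos t\end{pmatrix}$$

has determinant $\cos^2t-\sin^2\delta$ and squared Frobenius norm $1+\cos2t\cos2\delta$. Its singular values are therefore $\cos(t\pm\delta)$, and the principal angles are $t\pm\delta$.

For small $\varepsilon>0$, form the orthogonal sum of this example with $L=\lceil\varepsilon^{-p-1}\rceil$ planes. Each plane has angle $\varepsilon$ and Ritz values $\frac12+f_0(\varepsilon)$ on $\mathcal X$ and $\frac12$ on $\mathcal Y$, as in Lemma 3. After ordering, $d$ consists of two entries $f_0(t)$ and $L$ entries $f_0(\varepsilon)$. With $S=L\sin^p\varepsilon\sim1/\varepsilon$, we get

$$M_p(\Theta)^p\ge2h(t)+S\cos^p\varepsilon=2h(t)+S-o(1).$$

The right-hand side of (9) is the maximum over $\phi$ of

$$f_\phi(t+\delta)^p+f_\phi(t-\delta)^p+S\cos^p(\varepsilon-\phi).$$

Comparison with $\phi=\varepsilon$ shows that a maximizer satisfies $S(1-\cos^p(\varepsilon-\phi))\le2$, so it tends to zero with $\varepsilon$. The maximum is thus at most $h(t+\delta)+h(t-\delta)+S+o(1)$. By (11), the claim holds for small $\varepsilon$. □

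## 5 Cases of Equality

We now show that each Ky Fan inequality in (1) can be attained, but that for distinct nonzero angles no two can be attained by the same matrix.

Let $I_j$ be the closed interval with endpoints $a_j$ and $b_j$, and let $C_\nu=[\pi/4-\theta_\nu/2,\ \pi/4+\theta_\nu/2]$. Both endpoints of $I_j$ are nondecreasing in $j$. The next proof uses an analog of the eigenvalue inequalities of Thompson and Freede [10].

**Lemma 11** *If $J$ is a set of $K$ indices and $\sum_{j\in J}d_j=N_K(\sin\Theta)$, then*

$$\sum_{j\in J}\mathbf 1_{I_j}=\sum_{\nu=1}^K\mathbf 1_{C_\nu}\quad\text{almost everywhere}.$$

PROOF. Let $J=\{j_1<\dots<j_K\}$, let $\chi=\sum_{j\in J}\mathbf 1_{I_j}$, and let $\sigma_\nu$ be the measure of the set $\{\chi\ge\nu\}$. The intervals containing a given point are consecutive in $J$. Hence

$$\sum_{\nu=k+1}^K\sigma_\nu=\int(\chi-k)_+=\sum_{i=1}^{K-k}\big|I_{j_i}\cap I_{j_{i+k}}\big|,\qquad0\le k<K.$$

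We claim that

$$\sum_{\nu=k+1}^K\sigma_\nu\le\sum_{\nu=k+1}^K\theta_\nu,\qquad0\le k<K.\tag{12}$$

For $k=0$ this follows from Lemma 1. For $k\ge1$, let $\sin^2\zeta_1\le\dots\le\sin^2\zeta_m$, with $\zeta_j\in[0,\pi/2]$, be the Ritz values on

$$\mathcal Z=\operatorname{span}\{y_1,\dots,y_k,x_{k+1},\dots,x_m\}.$$

Since $\dim(\mathcal X\cap\mathcal Z)\ge m-k$, Cauchy interlacing gives $a_j\le\zeta_{j+k}$ and $\zeta_j\le a_{j+k}$.

Consider a pair $j=j_i$, $j'=j_{i+k}$, so that $j'\ge j+k$. If the overlap $I_j\cap I_{j'}$ has positive length, there are two possibilities.

- The length is $a_j-b_{j'}\le\zeta_{j'}-b_{j'}$. Then $a_{j'}>b_{j'}$, and we assign the pair to the index $j'$.
- The length is $b_j-a_{j'}\le b_j-\zeta_j$. Then $a_j<b_j$, and we assign the pair to the index $j$.

Different pairs receive different indices, so the total length is at most $N_{K-k}(\zeta-b)$. The angles between $\mathcal Z$ and $\mathcal Y$ are $\theta_{k+1},\dots,\theta_m,0,\dots,0$, and Lemma 1 yields (12).

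Next, $d_j=\int_{I_j}\sin2x\,dx$. Among subsets of $[0,\pi/2]$ of measure $\sigma$, the integral of $\sin2x$ is maximized, uniquely up to null sets, by the interval centered at $\pi/4$. The maximum is $\sin\sigma$. Therefore

$$\sum_{j\in J}d_j\le\sum_{\nu=1}^K\sin\sigma_\nu\le\sum_{\nu=1}^K\big[\sin\theta_\nu+(\sigma_\nu-\theta_\nu)\cos\theta_\nu\big]\le N_K(\sin\Theta).$$

The last step uses summation by parts and (12), since $\cos\theta_\nu$ is nonnegative and nondecreasing in $\nu$.

By assumption, equality holds throughout. Strict concavity of the sine gives $\sigma_\nu=\theta_\nu$. The first inequality then gives $\{\chi\ge\nu\}=C_\nu$ up to a null set. □

**Theorem 12**

*(a) $M_{N_k}(\Theta)=N_k(\sin\Theta)$ for all $k$ and $\Theta$.*

*(b) If $\theta_1>\dots>\theta_m>0$ and $0\le A\le I$, then $N_k(d)=N_k(\sin\Theta)$ holds for at most one $k\in\{1,\dots,m\}$.*

*(c) A symmetric gauge function $g$ on $\mathbf R^m$ satisfies $M_g(\Theta)=g(\sin\Theta)$ for all $\Theta$ if and only if $g=\max_k\omega_kN_k$ for some $\omega_k\ge0$.*

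*(d) For $1<p<\infty$, $M_p(\Theta)=\|\sin\Theta\|_p$ if and only if all nonzero angles are equal.*

PROOF. (a) In Lemma 3 take $\xi_j=\pi/4+\theta_j/2$ and $\eta_j=\pi/4-\theta_j/2$ for $j\le k$, and $\xi_j=\eta_j=0$ otherwise. Then $\alpha-\beta$ has at most $k$ nonzero entries, and they sum to $N_k(\sin\Theta)$.

(b) Suppose equality holds for $k<K$. Choose index sets $J\subset J'$ of the $k$ and the $K$ largest $d_j$. By Lemma 11 for $J$, every $I_j$ with $j\in J$ contains $C_k$.

Subtracting the identities of Lemma 11 for $J'$ and $J$ shows that every $I_j$ with $j\in J'\setminus J$ contains $C_K$, which has positive length, and lies in $C_{k+1}$. Thus one of the intervals lies in the interior of another. This contradicts the monotonicity of the endpoints.

(c) Sufficiency follows from (a). For necessity, let $e^{(k)}$ be the vector with $k$ ones followed by zeros, and put

$$g_*=\max_k\frac{g(e^{(k)})}k\,N_k.$$

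Since $k^{-1}N_k(x)\,e^{(k)}\prec_w|x|$, we have $g_*\le g$.

Let the angles be distinct and positive, and choose $A$ with $g(d)=g(\sin\Theta)$. By duality, there is a nonzero vector $w$ with $w_1\ge\dots\ge w_m\ge0$ such that $(w,d^\downarrow)=g(d)$ and $(w,x)\le g(x)$ for all $x$. With $w_{m+1}=0$,

$$\sum_{k=1}^m(w_k-w_{k+1})\big(N_k(\sin\Theta)-N_k(d)\big)=(w,\sin\Theta)-g(d)\le0.$$

All terms are nonnegative, so they vanish. By (b), $w=w_1e^{(k)}$ for a single $k$. Since $kw_1\le g(e^{(k)})$, we obtain

$$g(\sin\Theta)=w_1N_k(d)\le g_*(\sin\Theta).$$

Symmetry, homogeneity and continuity now give $g=g_*$.

(d) If all nonzero angles are equal, use Corollary 4 with $\phi=\theta_1$.

Conversely, suppose $\|d\|_p=\|\sin\Theta\|_p$. Since $d\prec_w\sin\Theta$, the vector $d$ lies in the convex hull of the signed permutations of $\sin\Theta$. Strict convexity of the norm gives $d^\downarrow=\sin\Theta$. Then (4) gives $\ell^\downarrow\ge\Theta$ componentwise, and Lemma 1 gives $\ell^\downarrow=\Theta$. So every inequality in (4) is an equality, and every nonzero $\ell_j$ equals $\phi$. □

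Finally, we fix the matrix and vary the subspaces. The sharpness theorem for the spectral norm in [4] uses a matrix with only two distinct eigenvalues. The same construction, with a suitable choice of eigenvectors, works under the following necessary and sufficient condition.

**Theorem 13** *Let $A$ have the eigenvalues $0=\lambda_1\le\dots\le\lambda_n=1$, and let $1\le m<n$ and $0<s\le1$. There are $m$-dimensional subspaces with $\sin\theta_1=s$ and $\max_jd_j=s$ if and only if fewer than $n-m$ eigenvalues, counted with multiplicity, lie in the open interval $\big(\frac{1-s}2,\frac{1+s}2\big)$.*

PROOF. If $d_j=s$, then (5) and Lemma 1 force $\ell_j=\theta_1$ and $r_j=0$. So $\alpha_j$ and $\beta_j$ are the two numbers $(1\pm s)/2$. Cauchy interlacing gives

$$\lambda_j\le\frac{1-s}2,\qquad\lambda_{j+n-m}\ge\frac{1+s}2,\tag{13}$$

which implies the stated condition.

Conversely, the condition leaves at least $m+1$ eigenvalues outside the interval, including $\lambda_1$ and $\lambda_n$. Hence (13) holds for some $j\in\{1,\dots,m\}$. Let $u_1,\dots,u_n$ be orthonormal eigenvectors. Let both subspaces contain the $m-1$ vectors $u_i$ with $2\le i\le j$ or $j+n-m\le i\le n-1$. Complete $\mathcal X$ and $\mathcal Y$, respectively, by

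$$\sqrt{\tfrac{1-s}2}\,u_1+\sqrt{\tfrac{1+s}2}\,u_n\qquad\text{and}\qquad\sqrt{\tfrac{1+s}2}\,u_1+\sqrt{\tfrac{1-s}2}\,u_n .$$

The gap is $s$. By (13), the Rayleigh quotients $(1\pm s)/2$ of these two vectors are the $j$th Ritz values, so $d_j=s$. □

## 6 Conclusions

- For any pair of trial subspaces of equal dimension, one matrix realizes at least $4/5$ of the bound (1) in all unitarily invariant norms at once. Over all norms and dimensions, the optimal factor for a given largest angle is $c(\theta_1)$.
- For Schatten norms with $1\le p\le2$, the optimal factor over all dimensions is $c_p$. For $p>2$ we prove only that $c_p$ is a lower bound.
- For $1<p<\infty$, formula (9) gives the best possible estimate when $\theta_1\le\tau_p$, and this threshold is sharp. We have no general formula for larger angles.
- Estimate (1) is attained for all angles exactly when the norm is a maximum of multiples of Ky Fan norms. This includes the norms tested numerically in [4], but excludes the Frobenius norm when $m\ge2$.
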